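# Limits of Restricted Distribution Automatizability: Medium-Strength Biases and Cutting Planes

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba showed that refutations in polynomial calculus with resolution (PCR) can be detected in quasipolynomial time from randomly masked examples, provided that the distribution has a *bias gap*. He asked whether this extends to biases of medium strength, and to cutting planes. We prove lower bounds in both directions, for every constant masking rate.

- His algorithm treats a rule as certain when it fails with probability $n^{-\Theta(\log n)}$. Suppose this threshold is raised to a suitable inverse polynomial, both in the bias gap and in the admissible premises. Then the problem for PCR over $\mathbb F_2$ requires time $2^{n^{\Omega(1)}}$, assuming that low-noise LPN is subexponentially hard. This holds even for premises and refutations of logarithmic degree.
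- Assuming that LWE is subexponentially hard, detecting cutting planes refutations at accuracy $\Theta(1/\sqrt n)$ requires time $2^{n^{\Omega(1)}}$ over $\Omega(n)$-wise uniform distributions. The query is one linear equation and the refutation uses one cut. For these queries and distributions, the accuracy is optimal up to a logarithmic factor.
- Unconditionally, cutting planes is PAC-automatizable in quasipolynomial time over distributions with a $(\beta,1)$ bias gap, for any fixed $\beta<1/2$, if and only if it is weakly automatizable in randomized quasipolynomial time.

The first result rests on a moment-matching lemma: rare outliers can conceal every low-order statistic of a sparse distribution while keeping its means small.

## 1 Introduction

An algorithm is given a query $\varphi$ on $n$ Boolean variables and examples from an unknown distribution $D$. Each bit of each example is revealed independently with a constant probability $\mu\in(0,1)$. The algorithm must *reject* if $\varphi$ is often true under $D$. It must *accept* if $\varphi$ has a short refutation, possibly from further premises that the data support. It need not exhibit the premises or the refutation.

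Juba [15] solved this problem for PCR in quasipolynomial time when $D$ has a bias gap. This means that after conditioning on a few literals, every variable is either reasonably balanced or almost certain. We examine how far that theorem can be improved.

### 1.1 Motivation and context

The meaning of "almost certain" in [15] is demanding. For proofs of polynomial size, a rule may fail with probability only $n^{-\Theta(\log n)}$, because the algorithm adopts all such rules of logarithmic width at once. Soundness asks for much less. A refutation of size $N$ uses at most $N$ premises, so it remains informative if each fails with probability $1/(100N)$. Juba singles out reasoning about biases of medium strength as his most pressing question. Rules in the range between these two thresholds are a natural first case.

A second question in [15] concerns cutting planes, whose queries are integer programs. The negative results for proof systems there concern Frege systems, and leave it open.

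Automating resolution, PCR and cutting planes is now known to be NP-hard [5, 9, 11]. These results do not answer either question. Their reductions separate short refutations from long ones, whereas our algorithms need only separate refutable queries from satisfiable ones. Our algorithms also see parts of satisfying assignments. A reduction must therefore supply convincing examples without knowing a solution.

### 1.2 Setting and results

A *$(\beta,1-\eta)$ bias gap of width $w$* means that, given any $w$ literals, each variable either takes both values with probability at least $\beta$ or takes one value with probability at least $1-\eta$. A formula is *$p$-valid* if it holds with probability at least $p$. Section 2 gives the remaining definitions, including learning parity with noise (LPN) and learning with errors (LWE).

#### 1.2.1 Statement and discussion of results

**Theorem 1 (Medium-strength biases, cf. Theorem 14)** *Assume that low-noise LPN is subexponentially hard, and fix $\alpha\in(0,1)$. Time $2^{n^{\Omega(1)}}$ is needed to distinguish $0.9$-valid queries from queries that have a PCR refutation over $\mathbb F_2$ of size $N=n^{O(1)}$ from $(1-N^{-1-\Omega(1)})$-valid monomial premises. This holds even if the refutation has degree $O(\log n)$ and the distribution has a $(1/2,\,1-n^{-1+\alpha})$ bias gap of width $n^{\Omega(1)}$.*

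The usual sources of hardness are absent here. In time $n^{O(\log n)}$ one can list every candidate premise and estimate its error. In the same time one can decide whether any given set of candidates yields a refutation of logarithmic degree. The hard part is choosing which accurate rules to trust together.

**Theorem 2 (Cutting planes, cf. Theorem 17 and Proposition 18)** *Assume that LWE is subexponentially hard. Over $\Omega(n)$-wise uniform distributions, PAC-automatizing cutting planes at accuracy $\gamma=1/(6\sqrt n)$ requires time $2^{n^{\Omega(1)}}$. This holds even for a single equation, no premises and one cut. For a sufficiently large constant $C$ and $\gamma\ge C\log n/\sqrt n$, single equations can be decided over these distributions in polynomial time.*

Up to linear width, these distributions have the same $(1/2,1)$ gap as affine distributions. The query is also a polynomial equation over $\mathbb Q$. So for the same queries and distributions, the promise of a short PCR refutation gives a quasipolynomial algorithm. If LWE requires exponential time, our lower bound becomes $2^{\Omega(n/\log n)}$.

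A slight imbalance gives an exact characterization, which holds at constant accuracy.

**Theorem 3 (Equivalence, cf. Theorem 20)** *Fix $\beta\in(0,1/2)$. Cutting planes is PAC-automatizable in quasipolynomial time over distributions with a $(\beta,1)$ bias gap of width $n^{1/4}$ if and only if it is weakly automatizable in randomized quasipolynomial time.*

**Scope.** Theorem 1 concerns the full form of Juba's theorem, which admits premises that are highly valid without being witnessed in the examples. It does not settle the case of witnessed premises alone. It is also a statement about $\mathbb F_2$. Juba works over $\mathbb Q$ for concreteness, although his treatment of monomial premises does not depend on the field. Theorems 2 and 3 concern bias gap distributions, and do not cover the smaller class of affine distributions.

**Relationship to earlier work.** We hide bits in parities, as do [13, 15], and our LPN instances come from Alekhnovich's cryptosystem [1]. Bogdanov et al. [6] showed that OR can separate distributions with identical small marginals. This is the dual form of the approximate degree bound of Nisan and Szegedy [16], and the first step of Lemma 10 is a version of it. Our addition is a second-order step that keeps the means small.

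The use of lattice secrets as cuts is not new. Del Pia [8] bases the hardness of integer programs of Chvátal rank one, and of finding their refutations, on LWE. Our one-dimensional instances follow Regev [17] and Cheon and Stehlé [7]. What we add is that hardness survives access to masked examples from a bias gap distribution.

### 1.3 Technical overview

#### 1.3.1 Overview of Theorem 14

The query says that one of several given words agrees with a linear code outside a set of *flagged* positions. If the words are noisy codewords, the query has a distribution of solutions in which each position is rarely flagged. If the words are random and the code has a sparse parity check, the query is refuted by the premises that no position of that check is flagged.

Each premise must have a short description by monomials, so a flag can be hidden only in a parity of logarithmic length. Joint statistics of the flags are then observable, and they could expose the noise. We conceal these statistics by adding outliers, which must not make any flag common.

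Outliers that raise about $B$ flags per position need probability about $1/B$ to cancel a linear statistic. That would ruin the premises. But we can match the linear statistics exactly, and then probability about $1/B^2$ cancels everything else of low degree. The contribution to the means is about $1/B$, which we can make as small as we need.

#### 1.3.2 Overview of Theorems 17 and 20

We pack each LWE sample into one knapsack weight. The secret gives a multiplier that makes every weight nearly integral, and hence gives a cut. For random weights, the solutions of the corresponding congruence look uniform after masking. For the equivalence, we replace each Boolean variable by an integer linear form whose value the mask conceals.

## 2 Our setting: background and assumptions

### 2.1 PAC-Semantics and partial examples

We write $U_n$ for the uniform distribution on $\{0,1\}^n$. A distribution is *$k$-wise uniform* if every $k$ coordinates are uniform. To sample $M_\mu(D)$, draw $x\sim D$ and replace each coordinate by $*$ independently with probability $1-\mu$. Throughout, $\mu\in(0,1)$ is fixed, distances between distributions are in total variation, and logarithms are to base 2.

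A premise is *witnessed* by a partial example if substituting the revealed values simplifies it to true. A linear inequality is witnessed exactly when all Boolean completions satisfy it.

**Definition 4 (Bias gap [15])** *$D$ has a width-$w$ $(\beta,1-\eta)$ bias gap if $\Pr[x_i=1\mid T]$ lies in $[0,\eta]\cup[\beta,1-\beta]\cup[1-\eta,1]$ for every variable $x_i$ and every conjunction $T$ of at most $w$ literals that has positive probability.*

### 2.2 Propositional proof systems

PCR has indeterminates $x$ and $\bar x$ for each variable, with axioms $x^2-x=0$ and $x+\bar x-1=0$. Its rules are linear combination and multiplication by an indeterminate. A refutation derives $1=0$, and its size is the total number of monomials. A *monomial premise* states that a monomial is zero.

Cutting planes operates on rational linear inequalities, with axioms $0\le x_i\le1$. Its rules are nonnegative combination and the *cut*: when all $c_i$ are integers, $\sum c_ix_i\ge d$ yields $\sum c_ix_i\ge\lceil d\rceil$. A refutation derives $0\ge1$, and its size is its length in bits. An equation abbreviates two inequalities.

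**Definition 5 (PAC-automatizability [15])** *A PAC-automatizing algorithm receives $\varphi,N,\epsilon,\gamma,\delta$ and examples from $M_\mu(D)$. With probability $1-\delta$, it must*

- *reject if $\varphi$ is $(\epsilon+\gamma)$-valid, and*
- *accept if $\varphi$ has a size-$N$ refutation from premises that are simultaneously witnessed with probability at least $1-\epsilon+\gamma$.*

We call $\gamma$ the *accuracy*, and take $\delta=1/3$ unless stated otherwise. A *weakly automatizing* algorithm (cf. [4]) receives $\varphi$ and $N$ but no examples. It must reject satisfiable queries and accept queries with a size-$N$ refutation. We assume that $N$ is at least the size of the query.

**Theorem 6 (Juba [15, Theorem 28])** *For a suitable $d=O\big(\frac1{\mu\beta}\log\frac N{\gamma\delta}\big)$, put $\eta=\gamma/(4n(2n+1)^d)$. Suppose $D$ has a width-$d$ $(\beta,1-\eta)$ bias gap. Then in time $n^{O(d)}$ one can distinguish, with probability $1-\delta$, between the following cases:*

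- *$\varphi$ is $(\epsilon+2\gamma)$-valid;*
- *$\varphi\wedge\psi_0\wedge\psi_1$ has a size-$N$ PCR refutation, where $\psi_0$ consists of $(1-\eta)$-valid monomial premises and $\psi_1$ is witnessed with probability at least $1-\epsilon+2\gamma$.*

### 2.3 Cryptographic assumptions

**Assumption 7 (Subexponential low-noise LPN)** *There are constants $\xi\in(0,1/2)$ and $c_0\in(0,1)$ with the following property. Let $L=3\lambda$ and $\tau=L^{-1/2-\xi}$. Let $A\in\mathbb F_2^{L\times\lambda}$ and $s\in\mathbb F_2^\lambda$ be uniform, and let $e$ have independent Bernoulli$(\tau)$ entries. No randomized algorithm running in time $2^{L^{c_0}}$ distinguishes $(A,As+e)$ from uniform with advantage $L^{-2}$ for all large $\lambda$.*

**Definition 8 (LWE)** *Let $q\in[\lambda^3,2\lambda^3]$ be prime. LWE in dimension $\lambda$ with $n$ samples is the problem of distinguishing $(A,As+e\bmod q)$ from uniform. Here $A\in\mathbb Z_q^{n\times\lambda}$ is uniform, and the entries of $s$ and $e$ are independent discrete Gaussians of width $\Theta(\sqrt\lambda)$.*

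This is the standard short-secret form [3] of Regev's problem [18]. We call it *subexponentially hard* if constant advantage requires time $2^{\lambda^{\Omega(1)}}$ for polynomially many samples.

## 3 Hardness of medium-strength biases

### 3.1 Concealing a sparse distribution

All measures in this subsection have finite support, and $\delta_v$ is the point mass at $v$. Fix an integer $t\ge1$ and put $g=2t^2$. For signed measures, $\nu\equiv\nu'$ means that they give the same integral to every real polynomial of degree at most $t$.

**Lemma 9** *For each $h\in[0,1]$ there are reals $a_0,\dots,a_g$ and $c_0,\dots,c_g$, with $\sum|a_j|\le2h$ and $\sum|c_j|\le h^2$, such that every univariate polynomial $f$ of degree at most $t$ satisfies*

$$f(h)=f(0)+\sum_{j=0}^g a_jf(j),\qquad f(h)=f(0)+hf'(0)+\sum_{j=0}^g c_jf(j).$$

**Proof:** Let $\|\cdot\|$ be the supremum norm on $[0,g]$, and let $W=\max_{j\in\{0,\dots,g\}}|f(j)|$. Markov's inequality for derivatives gives $\|f'\|\le(2t^2/g)\|f\|=\|f\|$, and likewise $\|f''\|\le\|f'\|$. Every point of $[0,g]$ is within $1/2$ of an integer, so $\|f\|\le W+\|f\|/2$. Hence $\|f'\|,\|f''\|\le2W$. By Taylor's theorem,

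$$|f(h)-f(0)|\le2hW,\qquad |f(h)-f(0)-hf'(0)|\le h^2W.$$

Identify $f$ with $(f(0),\dots,f(g))\in(\mathbb R^{g+1},\ell_\infty)$. By the Hahn–Banach theorem, both linear functionals extend to the whole space without increase in norm. The coefficients of the extensions are the required weights. ■

**Lemma 10** *For every $L\ge1$ and $p\in(0,1)$ there are a number $R\le2^{11}Lt^{12}/p$, a number $\zeta\le p$, and an explicit distribution $G$ on $[0,R]^L$ such that:*

1. *Every coordinate has mean at most $2p$ under $G$.*
2. *For every distribution $P$ on $[0,1]^L$ with mean $p\mathbf 1$, there is a distribution $P'$ on $[0,R]^L$ with $(1-\zeta)P+\zeta P'\equiv G$.*

Note that $G$ does not depend on $P$, and that the bound on its means does not depend on $t$.

**Proof:** Set

$$h=\frac p{4g^3},\qquad B=\frac gh,\qquad K=4LB(g+1),\qquad R=Kg.$$

Then $R\le32Lg^6/p=2^{11}Lt^{12}/p$. Define the probability distributions

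$$\nu=\Big(1-\frac1{2L}\Big)\delta_0+\frac{2B}K\sum_{j=0}^g\delta_{Kj},\qquad H=\nu^{\otimes L},\qquad G=\frac{\delta_{p\mathbf 1}+2h^2H}{1+2h^2}.$$

The mean of $\nu$ is $Bg(g+1)$. So each coordinate of $G$ has mean at most $p+2hg^2(g+1)\le2p$, which proves the first claim.

We next show that $H$ can absorb any distribution on $[0,B]^L$. For a number $v\in[0,B]$, the first identity of Lemma 9 at the point $v/K$ gives, after rescaling,

$$\delta_v\equiv\delta_0+\sum_j a_j\delta_{Kj},\qquad |a_j|\le 2B/K.$$

Consequently

$$\nu\equiv\Big(1-\frac1{2L}\Big)\delta_v+\sum_j\Big(\frac{2B}K-\Big(1-\frac1{2L}\Big)a_j\Big)\delta_{Kj},$$

and all weights on the right are nonnegative. Now let $v\in[0,B]^L$, and take the product of these distributions over the coordinates. The product is equivalent to $H$ and has mass at least $(1-\frac1{2L})^L\ge\frac12$ at $v$. Averaging over $v$, we find that for every distribution $\omega$ on $[0,B]^L$ there is a distribution $H_\omega$ on $[0,R]^L$ with

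$$2H\equiv\omega+H_\omega.\tag{1}$$

Finally, we show that little needs to be absorbed. Let $\Phi$ be a polynomial of degree at most $t$ and let $x\in[0,1]^L$. The second identity of Lemma 9, applied to $f(\theta)=\Phi(\theta x/h)$, gives

$$\Phi(x)=\Phi(0)+\langle\nabla\Phi(0),x\rangle+\sum_jc_j\Phi(jx/h).$$

Average this over $x\sim P$ and subtract the result from the case $x=p\mathbf1$. The constant and linear terms cancel. Thus $\delta_{p\mathbf1}-P$ is equivalent to a signed measure on $[0,B]^L$ whose weights have absolute sum at most $2h^2$.

Taking $\Phi=1$ shows that the positive and negative parts of this measure have equal mass. After adding the same multiple of $\delta_0$ to both, we obtain distributions $\omega_+,\omega_-$ on $[0,B]^L$ with

$$\delta_{p\mathbf1}\equiv P+h^2\omega_+-h^2\omega_-.$$

Applying (1) to $\omega_-$ yields

$$\delta_{p\mathbf1}+2h^2H\equiv P+h^2(\omega_++H_{\omega_-}).$$

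Take $P'=(\omega_++H_{\omega_-})/2$ and $\zeta=2h^2/(1+2h^2)$. ■

### 3.2 The query and its distributions

Fix $\alpha\in(0,1)$, and let $\lambda,L,\tau,\xi$ be as in Assumption 7, with $L$ large. Put

$$t=L,\quad \kappa=\lceil3\log L\rceil,\quad p=2\kappa\tau,\quad m=L^{\lceil17/\alpha\rceil},\quad \ell=\lceil C\log L\rceil.$$

The constant $C$ is large enough that $Lm\mu^\ell\le1/2$. Lemma 13 will impose one more lower bound on it. Take $G,R,\zeta$ from Lemma 10, and note that $\kappa R\le L^{14}$.

**Variables.** Each of the following symbols abbreviates the sum over $\mathbb F_2$ of its own block of variables.

- The *flags* $F_{y,j}$, for $y\in[L]$ and $j\in[m]$, have *short blocks* of length $\ell$.
- The *hidden bits* have *long blocks* of length $t$. They are $z_i$ for $i\in[L]$, the entries of vectors $s^r\in\mathbb F_2^\lambda$ for $r\in[\kappa]$, and $w^r_{y,j}$ for all $r,y,j$.

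The number $n$ of variables satisfies $m\le n\le L^3m$. In particular,

$$\kappa R/m\le L^{17}/n\le n^{-1+\alpha}.\tag{2}$$

**The query.** An *instance* consists of a matrix $A\in\mathbb F_2^{L\times\lambda}$ with rows $A_y$, together with words $b^{i,r}\in\mathbb F_2^L$ for $i\in[L]$ and $r\in[\kappa]$. Its query $\varphi$ consists of the equation $\sum_iz_i=1$ and the equations

$$z_i\Big(b^{i,r}_y+\langle A_y,s^r\rangle+\sum_{j=1}^m w^r_{y,j}F_{y,j}\Big)=0\qquad\text{for all }i,r,y.\tag{3}$$

In terms of the actual variables, $\varphi$ has degree three and polynomial size.

**The distributions.** A *flag distribution* is any distribution generated as follows.

1. Draw an intensity vector $u\in[0,R]^L$, possibly with auxiliary data.
2. Independently set each $F_{y,j}$ to 1 with probability $\kappa u_y/m$.
3. Choose the hidden bits as a function of the preceding choices.
4. Fill each block independently and uniformly, subject to its parity.

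Let $D_0$ be the flag distribution with $u\sim G$ and all hidden bits zero. It does not depend on the instance, and it can be sampled to within distance $2^{-L}$ in polynomial time.

We will use one property of the last step repeatedly. If we select a proper subset of a block, its bits are uniform and independent of the choices in steps 1–3 and of all other blocks.

**Lemma 11** *Every flag distribution has a width-$(L-2)$ $(1/2,\,1-n^{-1+\alpha})$ bias gap.*

**Proof:** Condition on at most $L-2$ literals, and consider a variable $x$ that they do not mention. If the block of $x$ has another unmentioned variable, then $x$ is exactly unbiased. This always happens in a long block.

Otherwise, $x$ is determined by the literals and by the flag $F$ of its block. The conditioning event specifies some other flags, together with uniform bits that are independent of all flags. Given $u$ and the other flags, $F=1$ has probability at most $\kappa R/m$. The claim follows from (2). ■

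**Lemma 12** *Suppose $b^{i,r}=As^{i,r}+e^{i,r}$, where the $e^{i,r}$ have independent Bernoulli$(\tau)$ entries. With probability $1-o(1)$ there is a flag distribution $D_1$ such that $\varphi$ is $(1-o(1))$-valid under $D_1$, and $M_\mu(D_1)$ is within $2^{-\Omega(L)}$ of $M_\mu(D_0)$.*

**Proof:** Let $X_i$ be the union of the supports of $e^{i,1},\dots,e^{i,\kappa}$. By a Chernoff bound, with probability at least $1-Le^{-\kappa\tau L/3}$, every position $y$ belongs to a fraction $p_y\le p$ of the sets $X_i$. Assume this holds.

Choose $i$ uniformly. Enlarge $X_i$ to a set $X$ by adding each absent $y$ with probability $(p-p_y)/(1-p_y)$. The law $P$ of the indicator vector $\mathbf 1_X$ has mean $p\mathbf1$. Let $P'$ be given by Lemma 10.

We define $D_1$ as a mixture. With probability $\zeta$, draw $u\sim P'$ and set the hidden bits to zero. Otherwise draw $(i,X)$ as above, put $u=\mathbf1_X$, draw the flags, and set the hidden bits as follows:

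- $z$ is the $i$th unit vector;
- $s^r=s^{i,r}$;
- $w^r_{y,j}=e^{i,r}_y$ if $j$ is the least index with $F_{y,j}=1$, and $w^r_{y,j}=0$ otherwise.

In this second case, $\varphi$ holds whenever each $y\in X_i$ has a flag equal to 1. So $\varphi$ fails under $D_1$ with probability at most $\zeta+Le^{-\kappa}=o(1)$.

Given $u$, the probability of any pattern on at most $t$ flags is a polynomial in $u$ of degree at most $t$. By Lemma 10, any $t$ flags therefore have the same joint law under $D_0$ and $D_1$. Fix a mask that fully reveals no long block and at most $t$ short blocks. For this mask, the two laws of the partial example are identical. The remaining masks have total probability at most

$$n\mu^t+(Lm\mu^\ell)^t=2^{-\Omega(L)}.$$

■

**Lemma 13** *There is a bound $N=L^{O(1)}$ for which the following holds. Suppose $v\in\mathbb F_2^L$ has weight at most $2\tau L$ and satisfies $v^{\mathsf T}A=0$. Suppose also that for every $i$ there is an $r$ with $\langle v,b^{i,r}\rangle=1$. Then $\varphi$ has a PCR refutation of size at most $N$ and degree $O(\log L)$ from monomial premises that are each $(1-L^{-\xi}/N)$-valid under $D_0$.*

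**Proof:** Let $S$ be the support of $v$. For each $y\in S$ and $j\in[m]$, take the $2^{\ell-1}$ premises that exclude the odd assignments to the block of $F_{y,j}$. By the first claim of Lemma 10, each fails under $D_0$ with probability at most

$$\eta_0=2^{1-\ell}\cdot 2\kappa p/m.$$

We first derive $F_{y,j}=0$. Write its block as $x_1,\dots,x_\ell$. For $\sigma\in\{0,1\}^k$, let $x^\sigma$ be the monomial asserting that the first $k$ variables equal $\sigma$, and let $|\sigma|$ be the parity of $\sigma$. Put

$$P_\sigma=x^\sigma\big(|\sigma|+x_{k+1}+\dots+x_\ell\big).$$

For $k=\ell$, this is a premise or the zero polynomial. For $k<\ell$, put $T=|\sigma|+x_{k+2}+\dots+x_\ell$. Over $\mathbb F_2$,

$$P_\sigma=P_{\sigma0}+P_{\sigma1}+x^\sigma T\,(x_{k+1}+\bar x_{k+1}+1).$$

The last term is a sum of at most $\ell$ monomial multiples of an axiom, so this step costs $O(\ell^2)$ monomials. For the empty string, $P_\sigma=F_{y,j}$. All these flag equations are therefore derived in total size $O(\tau Lm\ell^22^\ell)$ and degree $O(\ell)$.

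For each $i$, choose $r$ with $\langle v,b^{i,r}\rangle=1$ and sum (3) over $y\in S$. Since $v^{\mathsf T}A=0$, the result is

$$z_i\Big(1+\sum_{y\in S}\sum_jw^r_{y,j}F_{y,j}\Big)=0.$$

Adding multiples of the flag equations gives $z_i=0$. Together with $\sum_iz_i=1$, these equations give $1=0$.

As $\ell\le L$, this last part has size bounded by a polynomial in $L$ that does not depend on $C$. Choose $C$ so that $2^\ell$ exceeds that polynomial and the size of $\varphi$. We may then take $N=\Theta(\tau Lm\ell^22^\ell)$, and

$$N\eta_0=O(\tau^2L\ell^2\kappa^2)=O(L^{-2\xi}\log^4L)\le L^{-\xi}.$$

■

### 3.3 The lower bound

**Theorem 14** *Under Assumption 7, for all $\mu,\alpha\in(0,1)$ there is a constant $c>0$ such that no randomized algorithm running in time $2^{n^c}$ solves the following problem with probability $2/3$.*

*The input is a cubic system $\varphi$ over $\mathbb F_2$, a bound $N\le n^{1/c}$, and examples from $M_\mu(D)$, where $D$ has a width-$n^c$ $(1/2,\,1-n^{-1+\alpha})$ bias gap. The algorithm must*

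- *reject if $\varphi$ is $0.9$-valid, and*
- *accept if $\varphi$ has a PCR refutation of size at most $N$ and degree at most $\frac1c\log n$ from $(1-N^{-1-c})$-valid monomial premises.*

**Proof:** Both $n$ and $N$ are polynomial in $L$. Choose $c$ small enough that Lemmas 11 and 13 give the stated parameters, and that $n^c\le L^{c_0/2}$. Suppose the algorithm exists. Given an instance, run it for at most $2^{n^c}$ steps on $\varphi$, with examples from $M_\mu(D_0)$. We compare three distributions of instances.

*Noisy instances.* Here $A$ is uniform and the words are independent LPN words for $A$. By Lemma 12, with probability $1-o(1)$ the entire sample is within $2^{n^c-\Omega(L)}=o(1)$ of a sample from $M_\mu(D_1)$. The algorithm therefore accepts with probability at most $1/3+o(1)$.

*Uniform instances.* Here $A$ and all the words are uniform.

*Planted instances.* Draw an LPN pair $(A',b')$ with $b'=A's'+v$. Choose the $\lambda$ columns of $A$ independently and uniformly among the vectors orthogonal to $b'$ and to all columns of $A'$. Choose the words uniformly. Then $v^{\mathsf T}A=0$. With probability $1-o(1)$, the vector $v$ is nonzero and has weight at most $2\tau L$. In that case the last hypothesis of Lemma 13 fails with probability at most $L2^{-\kappa}$. The algorithm therefore accepts with probability at least $2/3-o(1)$.

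We can pass from noisy to uniform instances by replacing one word at a time. Distinguishing two consecutive hybrids solves LPN, since the other words can be generated from $A$.

To pass from planted to uniform instances, replace $b'$ by a uniform vector, which is one more LPN step. The columns of $A$ are chosen from a space of dimension at least $2\lambda-1$, so they are linearly independent except with probability $2^{-\Omega(L)}$. When $(A',b')$ is uniform, the law of $A$ is invariant under left multiplication by invertible matrices. Hence $A$ is within $2^{-\Omega(L)}$ of uniform.

There are $L\kappa+1$ steps in all. Choosing one at random gives an LPN distinguisher with advantage $\Omega(1/(L\kappa))$ and running time $2^{L^{c_0/2}}L^{O(1)}$. This contradicts Assumption 7. ■

In the notation of Theorem 6, these instances have $\epsilon=1/2$, $\gamma=1/10$, $\beta=1/2$ and empty $\psi_1$. Apart from the choice of field, only the two occurrences of $\eta$ have changed.

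## 4 Non-automatizability of cutting planes

### 4.1 One equation and one cut

We begin with the distribution. The next proof combines the pairwise independence of subset sums [12] with a Fourier correction in the style of Alon, Goldreich and Mansour [2].

**Lemma 15** *For every $\mu\in(0,1)$ there is an $\alpha>0$ with the following property. Let $2\le Q\le2^{\alpha n}$, and choose $a_1,\dots,a_n,b$ independently and uniformly from $\{0,\dots,Q-1\}$. With probability $1-o(1)$ there is an $\alpha n$-wise uniform distribution $D$ such that*

- *$\langle a,x\rangle\equiv b\pmod Q$ with probability $1-o(1)$ under $D$, and*
- *$M_\mu(D)$ is within $2^{-\alpha n}$ of $M_\mu(U_n)$.*

**Proof:** Let $f(x)=Q-1$ if $x$ satisfies the congruence, and $f(x)=-1$ otherwise. The difference of two distinct Boolean vectors has an entry $\pm1$. So the values of $f$ are pairwise independent, with mean zero and variance $Q-1$. Every Fourier coefficient therefore satisfies $\mathbb E\,\hat f(S)^2\le Q2^{-n}$.

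Let $f_{\le}$ be the part of $f$ of degree at most $\alpha n$, and let $H_2$ be the binary entropy function. Then

$$\mathbb E\|f_\le\|_\infty\le2^{H_2(\alpha)n+(\alpha-1)n/2},\qquad \mathbb E\sum_S\mu^{|S|}\hat f(S)^2\le2^{\alpha n}\Big(\frac{1+\mu}2\Big)^n.$$

For small enough $\alpha$, both bounds are at most $2^{-3\alpha n}$. With probability $1-o(1)$, both random quantities are then at most $\zeta=2^{-2\alpha n}$.

Let $D$ have density $1+(f-f_\le)/(1+\zeta)$ with respect to $U_n$. This function is nonnegative and has mean one. Its nonconstant Fourier coefficients vanish up to degree $\alpha n$, so $D$ is $\alpha n$-wise uniform. Outside the solutions of the congruence, the density is at most $2\zeta$.

By Cauchy–Schwarz and Parseval, the marginal of $D$ on a set $I$ is within $\big(\sum_{S\subseteq I}\hat f(S)^2\big)^{1/2}$ of uniform. The revealed set contains $S$ with probability $\mu^{|S|}$. By Jensen's inequality, the average distance is at most $\sqrt\zeta$. ■

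Now take an LWE challenge with $n=O(\lambda\log\lambda)$ samples, and put $Q=q^{\lambda+1}$. Write the $j$th sample as $(a_{j,0},\dots,a_{j,\lambda})\in\{0,\dots,q-1\}^{\lambda+1}$, with its label last. Define

$$a_j=\sum_{i=0}^\lambda a_{j,i}q^i,$$

and choose $b\in\{0,\dots,Q-1\}$ uniformly. If the challenge is uniform, then $(a,b)$ is distributed as in Lemma 15.

**Lemma 16** *If the challenge is $(A,As+e)$, then with probability $1-o(1)$ the following holds. For every integer $b'\equiv b\pmod Q$ with $|b'|\le nQ$, the equation $\langle a,x\rangle=b'$ has a cutting planes refutation of polynomial size with one cut.*

**Proof:** With probability $1-o(1)$, all entries of $s$ and $e$ have absolute value at most $\lambda^{0.6}$. Let $s'=(-s,1)\in\mathbb Z^{\lambda+1}$ and

$$\theta=\sum_{i=0}^\lambda s'_i/q^{i+1}.$$

Modulo 1, the number $a_j/q^{i+1}$ equals $a_{j,i}/q$ plus an error in $[0,1/q)$. Also $\sum_is'_ia_{j,i}\equiv e_j\pmod q$. Hence $\theta a_j$ is within $(|e_j|+\|s'\|_1)/q$ of an integer $c_j$, and

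$$\Delta:=\sum_j|\theta a_j-c_j|=O(n\lambda^{1.6}/q)=o(1).$$

The integer $\theta Q$ is congruent to 1 modulo $q$, so it is coprime to $Q$. Thus $\theta b\bmod1$ is uniform on the multiples of $1/Q$. With probability $1-o(1)$, the distance from $\theta b$ to the integers exceeds $\Delta$. The same is then true of every $\theta b'$.

Multiplying the equation by $\theta$ and using $0\le x_j\le1$, we derive

$$\theta b'-\Delta\le\sum_jc_jx_j\le\theta b'+\Delta.$$

This interval contains no integer. Rounding up the lower bound therefore contradicts the upper bound. All the numbers involved have polynomial bit length. ■

**Theorem 17** *Let $\alpha$ be as in Lemma 15. Suppose cutting planes is PAC-automatizable under $M_\mu$ for $\alpha n$-wise uniform distributions in time $T(n)\le2^{\alpha n/2}$, for $\epsilon=\gamma=1/(6\sqrt n)$ and a suitable polynomial bound $N$. It suffices that the algorithm handles single equations, and refutations with one cut and no premises.*

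*Then LWE in dimension $\lambda$ with $n=\Theta(\lambda\log\lambda)$ samples can be solved with advantage $1-o(1)$ in time $T(n)\,n^{O(1)}$.*

**Proof:** Take $n=\lceil\alpha^{-1}\log Q\rceil$ and form $(a,b)$ as above. At most $2\sqrt n+1$ integers $b'\equiv b\pmod Q$ lie within $Q\sqrt n$ of $\frac12\sum_ja_j$. For each of them, run the algorithm on $\langle a,x\rangle=b'$ with examples from $M_\mu(U_n)$. Stop each run after $T(n)$ steps, and take the majority of $O(\log n)$ runs. Answer "LWE" if every equation is accepted.

On an LWE challenge, Lemma 16 shows that this happens with probability $1-o(1)$.

On a uniform challenge, with probability $1-o(1)$ the distribution $D$ of Lemma 15 exists. Since $D$ is pairwise uniform, $\langle a,x\rangle$ has mean $\frac12\sum_j a_j$ and variance at most $nQ^2/4$. By Chebyshev's inequality, it lies within $Q\sqrt n$ of its mean with probability at least $3/4$. So one of our equations holds under $D$ with probability at least

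$$\frac{3/4-o(1)}{2\sqrt n+1}\ge\frac1{3\sqrt n}=\epsilon+\gamma.$$

The examples supplied for that equation are jointly within $O(T(n)\log n)\,2^{-\alpha n}=o(1)$ of examples from $M_\mu(D)$. It is therefore rejected with probability $1-o(1)$. ■

**Proposition 18** *For every $\alpha>0$ there is a constant $C$ such that, when $\gamma\ge C\log n/\sqrt n$, the problem of Definition 5 for a single linear equation over $\alpha n$-wise uniform distributions is solvable in randomized polynomial time.*

**Proof:** Diakonikolas et al. [10] show that every $k$-wise uniform distribution gives every halfspace its uniform probability to within $O(\log k/\sqrt k)$. The Boolean solutions of an equation are the difference of two nested halfspaces. For large $C$, the probabilities of the query under $D$ and $U_n$ thus differ by at most $\gamma/2$.

By soundness, a query that must be accepted has probability at most $\epsilon-\gamma$ under $D$. A query that must be rejected has probability at least $\epsilon+\gamma$. So it suffices to estimate the probability under $U_n$ to within $\gamma/4$ by sampling. ■

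### 4.2 Equivalence with weak automatizability

For large $N$, put $\ell=N$ and $m=2N^2+1$. For an array $x\in\{0,1\}^{\ell\times m}$, define the integer linear form

$$\Lambda(x)=\sum_{i=0}^{\ell-1}\sum_{j=1}^m2^ix_{i,j}-\frac{m(2^\ell-1)-1}2.$$

For $z\in\{0,1\}$, let $E_z$ be the uniform distribution on arrays with $\Lambda(x)=z$.

**Lemma 19** *Fix $\mu\in(0,1)$ and $\beta\in(0,1/2)$. For large $N$:*

1. *$E_0$ can be sampled in expected polynomial time.*
2. *$M_\mu(E_0)$ is within $2^{-\Omega(N)}$ of $M_\mu(E_1)$.*
3. *Both $E_0$ and $E_1$ have a width-$2N$ $(\beta,1)$ bias gap.*

**Proof:** In a uniform array, the columns represent independent uniform integers in $[0,2^\ell)$. So the law of $\Lambda$ is log-concave and symmetric about $1/2$. Its most likely values are 0 and 1, and their common probability $\pi$ is at least $1/(m2^\ell)$.

For the first claim, choose $m-1$ columns uniformly. At most one value of the last column gives $\Lambda=0$, and such a value exists with probability $2^\ell\pi\ge1/m$. Repeat until it does.

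For the second claim, fix a mask that hides at least two entries of each row. The other masks have total probability at most $\ell m\mu^{m-1}$. Condition a uniform array on its revealed values $\rho$. Then $\Lambda$ is the sum of two independent uniform integers in $[0,2^\ell)$ and an independent remainder. Consecutive point probabilities of such a sum differ by at most $4^{-\ell}$. By Bayes' rule,

$$\sum_\rho\big|\Pr[\rho\mid\Lambda=0]-\Pr[\rho\mid\Lambda=1]\big|\le4^{-\ell}/\pi\le m2^{-\ell}.$$

For the third claim, let $\eta=(1/2-\beta)/2$. Call an array *typical* if the fraction of ones in every row is within $\eta$ of $1/2$. By Hoeffding's inequality, atypical arrays have probability at most $2\ell e^{-2\eta^2m}/\pi=2^{-\Omega(N^2)}$ under $E_z$.

Given the row sums, the rows are independent and uniform subject to those sums. Given typical row sums and at most $2N$ entries, any further entry therefore equals 1 with probability within $\eta+O(N/m)$ of $1/2$. In particular, every pattern on at most $2N$ entries has probability at least $2^{-O(N)}$. Atypical arrays thus change each of these conditional probabilities by $o(1)$, which leaves it in $[\beta,1-\beta]$. ■

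**Theorem 20** *Fix $\mu\in(0,1)$ and $\beta\in(0,1/2)$. For randomized quasipolynomial time, and likewise for randomized polynomial time, the following are equivalent.*

1. *Cutting planes is PAC-automatizable under $M_\mu$, with $\epsilon=1/2$ and $\gamma=1/4$, for distributions with a width-$n^{1/4}$ $(\beta,1)$ bias gap.*
2. *Cutting planes is weakly automatizable.*
3. *Cutting planes is PAC-automatizable under $M_\mu$ for all distributions and all $\epsilon,\gamma$.*

**Proof:** Clearly 3 implies 1.

To see that 1 implies 2, take a system $\Psi$ and a bound $N$. By adding unused variables, assume that its variables are $z_1,\dots,z_N$. Replace each $z_i$ by $\Lambda(x^{(i)})$ for a fresh array $x^{(i)}$, and add the inequalities $0\le\Lambda(x^{(i)})\le1$. The resulting query $\varphi$ has $n=N\ell m\le(2N)^4$ variables. By Lemma 19, every product of the distributions $E_0$ and $E_1$ over these arrays has the required gap. Run the algorithm on $\varphi$ with examples from $M_\mu(E_0^{\otimes N})$.

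Suppose $\Psi$ has a size-$N$ refutation, and make the same substitution in every line. Axioms become inequalities of $\varphi$. Cuts remain cuts, since $\Lambda$ has integer coefficients and an integer constant term. So $\varphi$ has a refutation of size $N^{O(1)}$, and the algorithm accepts when given this bound.

Suppose instead that $z$ satisfies $\Psi$. Then $\varphi$ always holds under $\bigotimes_iE_{z_i}$. A masked example from this distribution is within $2^{-\Omega(N)}$ of one that we supplied. The algorithm uses only quasipolynomially many examples, so it rejects with probability at least $2/3-o(1)$. Repetition restores the error bound.

That 2 implies 3 is Juba's reduction [14], which we recall. Draw $O(\gamma^{-2}\log(1/\delta))$ partial examples $\rho$, and run an amplified weakly automatizing algorithm on each restricted query $\varphi|_\rho$. Restrictions preserve cutting planes derivations, and a witnessed inequality follows from the axioms after restriction. So $\varphi|_\rho$ has a refutation of polynomial size whenever the premises are witnessed. It is satisfiable whenever the underlying example satisfies $\varphi$. By Hoeffding's inequality, it suffices to accept when more than a $1-\epsilon$ fraction of the restricted queries are accepted. ■

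Together with Theorem 17, this rules out a quasipolynomial algorithm for statement 1, at constant accuracy, unless LWE can be solved in quasipolynomial time.

## 5 Directions for future research

Theorem 14 gives hardness for premises with error $N^{-1-c}$ and a gap parameter $n^{-1+\alpha}$. Theorem 6 gives an algorithm when both are $n^{-\Theta(\log N)}$. We do not know what happens when both are $N^{-C}$ for a large constant $C$. We also do not know whether Theorem 14 holds over $\mathbb Q$, or for resolution. Lemma 10 is independent of the proof system, so what is missing is a hard instance to replace the sparse parity check.

The PAC-automatizability of PCR under $M_\mu$ for arbitrary distributions, with witnessed premises only, remains open. A superquasipolynomial lower bound would need refutations of superpolylogarithmic degree, since the reduction of [14] finds the others.

Finally, our hard distributions for cutting planes use arithmetic on large integers. It would be interesting to know whether affine distributions over $\mathbb F_2$ are equally hard, or whether cutting planes separates them from general bias gap distributions.

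## References

[1] M. Alekhnovich. More on average case vs approximation complexity. In *Proc. 44th FOCS*, 2003.

[2] N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Inform. Process. Lett.*, 88(3), 2003.

[3] B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. In *Proc. CRYPTO*, 2009.

[4] A. Atserias and M. L. Bonet. On the automatizability of resolution and related propositional proof systems. *Inf. Comput.*, 189, 2004.

[5] A. Atserias and M. Müller. Automating resolution is NP-hard. *J. ACM*, 67(5), 2020.

[6] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *Proc. CRYPTO*, 2016.

[7] J. H. Cheon and D. Stehlé. Fully homomorphic encryption over the integers revisited. In *Proc. EUROCRYPT*, 2015.

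[8] A. Del Pia. 0/1 integer programming over polytopes of Chvátal rank one is as hard as lattice problems. arXiv:2610.10911, 2026.

[9] S. F. de Rezende, M. Göös, J. Nordström, T. Pitassi, R. Robere, and D. Sokolov. Automating algebraic proof systems is NP-hard. In *Proc. 53rd STOC*, 2021.

[10] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM J. Comput.*, 39(8), 2010.

[11] M. Göös, S. Koroth, I. Mertz, and T. Pitassi. Automating cutting planes is NP-hard. In *Proc. 52nd STOC*, 2020.

[12] R. Impagliazzo and M. Naor. Efficient cryptographic schemes provably as secure as subset sum. *J. Cryptology*, 9(4), 1996.

[13] Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. In *Proc. CRYPTO*, 2003.

[14] B. Juba. Implicit learning of common sense for reasoning. In *Proc. 23rd IJCAI*, 2013.

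[15] B. Juba. Restricted distribution automatizability in PAC-Semantics. Manuscript, April 2014. Earlier version: arXiv:1304.4633.

[16] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complex.*, 4, 1994.

[17] O. Regev. New lattice-based cryptographic constructions. *J. ACM*, 51(6), 2004.

[18] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 56(6), 2009.
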